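# Robust learning with Lipschitz and convex losses by cleaning the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a Lipschitz and convex loss, the Empirical Risk Minimizer (ERM) fails when the design is heavy-tailed or corrupted, whereas minmax Median-Of-Means (MOM) estimators do not. We ask whether the ERM can be repaired by looking at the design alone.

For any convex class, we select one subsample from the inputs, without using the outputs, the loss, the confidence level or the number of outliers. On this subsample, the ordinary ERM reaches the minmax MOM rate under second moments and a local Bernstein condition. The selection requires the $L_2$-metric up to a constant factor. This metric can be learned from the same inputs when truncation preserves a fraction $\kappa$ of the second moments.

We also determine what is lost when the metric is unknown. For linear functions in dimension $d$, with $K$ outliers and failure probability of order $2^{-K}$, minmax MOM has squared error of order $(d+K)/N$. For $N$ polynomially large, the best rate of a convex M-estimator whose losses are chosen from the design is $(d+K\min(d,1/\kappa))/N$. It is attained by a subsample computed in polynomial time.

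## 1 Introduction

Let $F$ be a class of real functions on $\mathcal X$ and let $(X,Y)$ have distribution $P$. Given a loss $\ell_f(x,y)=\bar\ell(f(x),y)$, the goal is to estimate an oracle $f^*\in\operatorname{argmin}_{f\in F}P\ell_f$ from $N$ observations. We work in the framework of Chinot, Lecué and Lerasle [7], and the following two assumptions are always in force.

**Assumption 1.** For every $y$, the function $\bar\ell(\cdot,y)$ is convex and $L$-Lipschitz on $\mathbb R$.

**Assumption 2.** The class $F$ is a convex subset of $L_2$.

The logistic, hinge, Huber and quantile losses satisfy Assumption 1. No model relating $Y$ to $X$ is assumed.

Under a local Bernstein condition with constant $A$, the minmax MOM estimator with a number of blocks of order $K$ tolerates $K$ outliers. With probability $1-e^{-cK}$, its squared $L_2$-error is at most of order

$$\max\Big(\tilde r^2\big(c/(AL)\big),\ A^2L^2K/N\Big),\tag{1}$$

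where $\tilde r$ is a Rademacher fixed point [7, Theorem 2]. The ERM has neither this resistance to outliers nor these deviations [7, Propositions 1 and 2].

Two features of these results suggest a question. The outputs do not enter $\tilde r$, and both counterexamples for the ERM are produced by a single abnormal input. *Can one then delete a few observations, chosen from the inputs only, so that the ERM on the others achieves (1)?* The deletion would be done once for all losses and all outputs, and each learning problem would remain a convex program. The difficulty is that a single set of deleted points has to suit every function in the class. Estimators based on MOM or on trimming [7, 18, 19] may discard different points for different functions.

We answer this question as follows.

- The answer is positive for every convex class when $L_2$-distances are known up to a constant (Theorem 1). One subsample serves all values of $K$.
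- The distances can be estimated from the inputs under a truncated moment condition, which is weaker than the norm equivalence used in the examples of [7] (Theorem 2).
- For linear classes, a polynomial time rule that only knows $K$ has squared error of order $(d+K\min(d,1/\kappa))/N$, where $\kappa$ is the constant in that condition (Theorem 3).
- The factor $\min(d,1/\kappa)$ cannot be avoided, even if each observation receives its own convex loss after inspection of the whole design (Theorem 4). Minmax MOM does not pay this factor.

Downweighting inputs is the classical idea behind generalized M-estimators, whose breakdown point is known to deteriorate with the dimension [15]. The closest work is that of Pensia, Jog and Loh [21], who filter the covariates and then run Huber regression. They consider a linear model with independent noise, a covariance known up to constants, an $L_4/L_2$ norm equivalence and $N\gtrsim d\log d$. Theorem 1 covers all convex classes and all Lipschitz convex losses, allows misspecification, and needs two moments only. Faster contamination rates under higher moments, which are obtained in [21], are not considered here. Outliers that affect only the labels are treated in [6].

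Large well-behaved subsamples also appear in robust mean estimation. They are obtained in [22] through covering numbers of the dual ball, and in [10, 20] by spectral arguments specific to the Euclidean norm. For general classes we use Talagrand's control by several points [23], in the way it is used for sums of random vectors in [13, Chapter 6]. The hypothesis that distances are known up to constants comes from [2, 17]. Combined there with an $L_4/L_2$ equivalence, it yields tournaments governed by Gaussian widths, which can be smaller than the Rademacher complexities used here. Finally, lower bounds for a single convex function of the residuals are proved in [5, 8], in other models. They do not cover losses that depend on the design.

Section 2 defines and studies the cleaned ERM. Section 3 removes the knowledge of the metric and Section 4 deals with linear classes. Section 5 contains the lower bound. The upper bounds are proved in Appendices A and B.

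**Notations.** The observations $(X_i,Y_i)_{i\in[N]}$ coincide with an i.i.d. sample $(X_i^\circ,Y_i^\circ)_{i\in[N]}$ from $P$ outside a set $\mathcal O$. This set and the outliers may depend on the i.i.d. sample. The letter $K$ denotes a positive integer such that $|\mathcal O|\le K$ almost surely. For $S\subset[N]$, let

$$P_Sg=\frac1N\sum_{i\in S}g(X_i,Y_i),\qquad P_N=P_{[N]},$$

and let $\hat f_S$ be any minimizer of $P_S\ell_f$ over $F$. We write $\|\cdot\|$ for the norm of $L_2(P)$ and $\mathcal L_f=\ell_f-\ell_{f^*}$ for the excess loss. Set $H=F-F$ and $H_r=\{h\in H:\|h\|\le r\}$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants. Suprema and infima are assumed to be measurable.

## 2 ERM on a cleaned design

### 2.1 The estimators

For $M>0$, let $\phi_M(u)=\min(u^2,M|u|)$. Let $\nu:H\to[0,\infty)$ be a proxy for the $L_2$-norm. The cleaned sample is

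$$\hat S\in\operatorname*{argmin}_{S\subset[N]}\ \mathrm{crit}(S),\qquad \mathrm{crit}(S)=M^2\frac{|S^c|}{N}+\sup_{h\in H}\Big(P_S\phi_M(h)-20\,\nu(h)^2\Big)_+ .\tag{2}$$

The first term charges for each deletion. The second charges for keeping inputs on which some $h$ looks much larger than its norm. The criterion involves only the inputs, $F$, $\nu$ and $M$. The estimator is $\hat f_{\hat S}$.

### 2.2 Theoretical results

#### 2.2.1 Setting

Let $(\sigma_i)$ be independent Rademacher variables, independent of the sample. Define

$$\mathfrak R(r)=\mathbb E\sup_{h\in H_r}\frac1N\sum_{i=1}^N\sigma_ih(X_i^\circ),\qquad \tilde r(\gamma)=\inf\{r>0:\mathfrak R(r)\le\gamma r^2\}.$$

Since $H$ is convex and contains $0$, we have $\mathfrak R(\lambda r)\le\lambda\mathfrak R(r)$ for $\lambda\ge1$. As $\mathfrak R$ is also nondecreasing, $\mathfrak R(r)\le\gamma r^2$ for every positive $r\ge\tilde r(\gamma)$.

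This is the complexity parameter of [7] with $F-f^*$ replaced by $F-F$, since a rule that ignores the outputs has to prepare for every oracle. The two sets coincide when $F$ is a linear space. When $F$ is symmetric, $F-F=2F$, and one recovers the parameter of [7] at $f^*=0$ up to constants.

**Definition 1.** The *local Bernstein condition* $\mathrm B(A,\rho)$ holds if $\rho^2\le A\,P\mathcal L_f$ for all $f\in F$ such that $\|f-f^*\|=\rho$.

**Assumption 3.** There is $b\ge1$ such that $\|h\|\le\nu(h)\le b\|h\|$ for all $h\in H$.

#### 2.2.2 Main result

**Theorem 1.** *Grant Assumptions 1, 2 and 3. Let*

$$r\ge\max\Big(\tilde r(1/M),\,M\sqrt{K/N}\Big),\qquad \rho=\max\Big(1,\frac{106\,bAL}{M}\Big)\,r,\tag{3}$$

*and assume $\mathrm B(A,\rho)$. With probability at least $1-3\cdot2^{-K}$,*

$$|\hat S^c|\le\frac{22Nr^2}{M^2},\qquad \|\hat f_{\hat S}-f^*\|\le\rho,\qquad P\mathcal L_{\hat f_{\hat S}}\le\frac{\rho^2}{2A}.\tag{4}$$

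When $b$ is a constant and $M=106\,bAL$, the smallest admissible $\rho^2$ is of the form (1). Any $M$ of the same order gives the same conclusion with other constants.

The number $K$ does not appear in (2). The same estimator therefore satisfies (4) for every confidence level and every number of outliers at which the Bernstein condition holds. The adaptive estimator of [7, Theorem 3] needs $A$ and the fixed point $\tilde r$ as inputs. Here the fixed point is not needed.

#### 2.2.3 A basic example

Let $F$ be a linear space of dimension $d$ and let $\nu$ be positively homogeneous. Replacing $h$ by $Mh$ in (2) shows that $\hat S$ does not depend on $M$, so the procedure has no tuning parameter. The Cauchy–Schwarz inequality in an orthonormal basis gives $\mathfrak R(r)\le r\sqrt{d/N}$. Theorem 1 then applies with

$$\rho=106\,bAL\sqrt{\max(d,K)/N}.$$

This holds under second moments, with no small ball assumption and no logarithmic factor.

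## 3 Relaxing the knowledge of the metric

**Assumption 4.** There are $Q>0$ and $\kappa\in(0,1]$ such that $P\min(h^2,Q\|h\|^2)\ge\kappa\|h\|^2$ for all $h\in H$.

This is a uniform integrability condition, close to those considered in [16]. Given $Q$ and $\kappa$, we estimate the norm by an M-estimator of scale:

$$\hat\nu(h)=\inf\big\{s>0:\ P_N\min(h^2/s^2,Q)\le\kappa/2\big\}.$$

**Theorem 2.** *Grant Assumptions 1, 2 and 4, and define $\hat S$ by (2) with $\nu=\hat\nu$. Let $r$ and $\rho$ satisfy (3) with $b=2/\sqrt\kappa$. Assume $\mathrm B(A,\rho)$ and*

$$r\sqrt Q\le\kappa M/48.\tag{5}$$

*Then (4) holds with probability at least $1-5\cdot2^{-K}$.*

The parameter $Q$ restricts the sample size through (5), but it does not affect the rate. For the regular histogram with $d$ bins and uniform design, one can take $\kappa=1$ and $Q=d$. The squared error is then of order $A^2L^2(d+K)/N$ once $N\gtrsim d(d+K)$.

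The examples of [7, Section 5] rely on a norm equivalence $\|h\|_{L_{2+\varepsilon}}\le C'\|h\|$. Suppose that it holds on $H$. For $\|h\|=1$, it gives $P(h^2-Q)_+\le (C')^{2+\varepsilon}Q^{-\varepsilon/2}$. Assumption 4 thus holds with $\kappa=1/2$ and $\sqrt Q=(\sqrt2C')^{(2+\varepsilon)/\varepsilon}$.

For the quantile loss, $\mathrm B(4/\alpha,\rho)$ is derived in [7] from a conditional density bounded below by $\alpha$ on an interval of length $2\rho\sqrt Q$. This forces $\rho\sqrt Q\le A/8$, which implies (5) for $M=106\,bAL$. In this example, (5) is therefore no additional restriction.

## 4 Linear classes

The minimization in (2) is combinatorial. In this section, $F$ is a convex set of linear functions on $\mathbb R^d$, and $\Sigma=\mathbb EXX^\top$ is invertible and unknown. We give an efficient rule whose only parameter is $K$. Write $\Sigma_S=\sum_{i\in S}X_iX_i^\top$.

A *spanner* of $U\subset[N]$ is a subset $B\subset U$ such that $X_iX_i^\top\preceq\Sigma_B$ for all $i\in U$. These are the volumetric spanners of [12]. By [3, Theorem 3.6], a spanner with at most $3d$ elements can be found in polynomial time. Starting from $[N]$, remove such a spanner from the current set, and repeat this $n$ times in all. Call the removed sets *layers* and call what remains $\mathrm{Peel}(n)$. Peeling is used in a similar way for robust coresets in [1].

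**Algorithm 1.** Let $m=162(d+K)$.

1. Compute $S_1=\mathrm{Peel}(3K)$ and $S_2=\mathrm{Peel}(2m)$.
2. Minimize $\lambda$ over $\lambda\in[0,d]$ and $w\in[0,1]^N$, subject to
$$\sum_i(1-w_i)\le m,\qquad \sum_iw_iX_iX_i^\top\preceq\lambda\Sigma_{S_2}.$$
3. If this program is feasible, return $\tilde S=\{i:w_i\ge1/2\}$. Otherwise return $\tilde S=S_1$.

Step 2 is a semidefinite program, and a solution up to constant factors is enough.

**Theorem 3.** *Grant Assumptions 1 and 2, and let $\Gamma=d$. If Assumption 4 holds for all linear functions and $N\ge4000\,Qd(d+K)/\kappa$, one may instead take $\Gamma=\min(d,1/\kappa)$. There is an absolute constant $C$ such that, if $\mathrm B(A,\rho)$ holds for*

$$\rho=CAL\sqrt{\frac{d+\Gamma K}{N}},$$

*then, with probability at least $1-4\cdot2^{-K}$,*

$$\|\hat f_{\tilde S}-f^*\|\le\rho\qquad\text{and}\qquad P\mathcal L_{\hat f_{\tilde S}}\le\frac{\rho^2}{2A}.$$

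The algorithm uses neither $Q$ nor $\kappa$. Its rate is that of minmax MOM when $\kappa$ is a constant, and is of order $dK/N$ in general.

## 5 Comparison between convex M-estimators and minmax MOM

We now show that the factor $\Gamma$ is necessary for a much larger family of procedures. Let $F$ be the class of all linear functions on $\mathbb R^d$, let $\bar\ell(u,y)=|y-u|$, and write $f^*=\langle t^*,\cdot\rangle$.

**Definition 2.** A *design-based convex M-estimator* first maps $(X_1,\dots,X_N)$, possibly at random, to functions $\varrho_1,\dots,\varrho_N:\mathbb R^2\to\mathbb R$ that are convex in their first argument. It then minimizes $\sum_i\varrho_i(\langle t,X_i\rangle,Y_i)$ over $t\in\mathbb R^d$. Its error $\mathrm{Err}$ is the supremum of $\|\langle t-t^*,\cdot\rangle\|^2$ over all minimizers, and is $+\infty$ if there is none.

This family contains the estimators of Sections 2–4, whose guarantees hold for every minimizer. It also contains all reweightings and radial shrinkages computed from the inputs, combined with any convex loss. The first step may depend on $d$, $N$, $K$ and $\Gamma$.

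**Theorem 4.** *Let $d,K\ge1$, $1\le\Gamma\le d$ and $N\ge d\Gamma K$, and set $c_0=1/51200$. For every design-based convex M-estimator, there is a distribution $P$ with the following properties.*

1. *$\mathrm B(8,\rho)$ holds for all $\rho\le1/(4\sqrt{\Gamma d})$, and Assumption 4 holds with $Q=d$ and $\kappa=1/(3\Gamma)$.*
2. *For some deterministic set $\mathcal O$ with $|\mathcal O|\le K$ and some deterministic outliers, $\mathbb P(\mathrm{Err}\ge c_0\Gamma K/N)\ge1/7$.*
3. *Without outliers, $\mathbb P(\mathrm{Err}\ge c_0\Gamma K/N)\ge(4\Gamma)^{-K}/7$.*

By item 1, [7, Theorem 2] applies to the data of item 2 as soon as $N\gtrsim\Gamma d(d+K)$. Minmax MOM then has squared error $\lesssim(d+K)/N$. For $\Gamma=K=d$, it is better than every design-based convex M-estimator by a factor of order $d$. By item 3, a gap of order $d/\log d$ remains on i.i.d. data, at failure probability $\exp(-Cd\log d)$.

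For $N\gtrsim\Gamma d^2(d+K)$, Theorem 3 matches this lower bound, its other term $d/N$ being the usual parametric rate.

**Proof.** The proof builds several problems with the same observed design. In some of them, a group of large inputs is genuine and moves the oracle. In another one, it is mostly spurious. An additive convex criterion cannot handle all of them, because mixing two label distributions averages the criteria. This step is a finite sample form of the convex level sets argument from the theory of elicitation [11].

*Step 1: the distributions.* Set

$$p=\frac{dK}{100N},\qquad R=\sqrt{\Gamma/p},\qquad \theta=\frac{pR}{1-p}.$$

Then $p\le p\Gamma\le1/100$, $\theta\le1/2$ and $\theta^2\ge p\Gamma$. Let $\pi_0$ be uniform on $[-1,1]$. Let $\pi_1$ be uniform on the interval with center $\theta/2-\theta/\Gamma$ and half-length $1/\Gamma$, and let $\pi_2=(\pi_0+\pi_1)/2$.

Let $(e_j)$ be the canonical basis. For $s\in(0,1]$, the measure of bin $j$ is

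$$\beta_j(\pi,s)=\frac1d\Big[(1-p)\,\delta_{e_j}\otimes\pi+sp\,\delta_{(Re_j,R)}\Big].$$

We call $(Re_j,R)$ the *spike* of bin $j$. Define

$$P_a=\sum_j\beta_j(\pi_a,1)\quad(a=1,2),\qquad \tilde P_j=\beta_j(\pi_0,1)+\sum_{l\ne j}\beta_l(\pi_1,1),$$

$$P_{0,j}=\frac1{1-\epsilon}\Big[\beta_j\Big(\pi_0,\frac1{4\Gamma}\Big)+\sum_{l\ne j}\beta_l(\pi_1,1)\Big],\qquad\epsilon=\frac pd\Big(1-\frac1{4\Gamma}\Big).$$

The law of $X$ is the same under $P_1$, $P_2$ and every $\tilde P_j$. Moreover,

$$\tilde P_j=(1-\epsilon)P_{0,j}+\epsilon\,\delta_{(Re_j,R)}.\tag{6}$$

The distribution $P$ will be $P_1$, $P_2$ or one of the $P_{0,j}$.

*Step 2: proof of item 1.* The risk and the squared norm are sums over the bins. The measure $\beta_j(\pi_a,s)$ contributes $(1-p+s\Gamma)t_j^2/d$ to $\|\langle t,\cdot\rangle\|^2$. At $t_j=u<1$, the derivative of its contribution to the risk is

$$\frac{1-p}{d}\big(D_a(u)-s\theta\big),\qquad D_a(u)=2\pi_a((-\infty,u])-1.$$

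We have $D_0(u)=u$ for $|u|\le1$, and $D_1(u)=\theta+\Gamma(u-\theta/2)$ for $|u-\theta/2|\le1/(2\Gamma)$. Also $D_2=(D_0+D_1)/2$. In bins of type $(\pi_0,1/(4\Gamma))$, $(\pi_1,1)$ and $(\pi_2,1)$, the coordinate of the oracle is therefore, respectively,

$$u_0=\frac{\theta}{4\Gamma},\qquad u_1=\frac\theta2,\qquad u_2=\frac\theta2+\frac{\theta}{2(1+\Gamma)}.$$

For $a=1,2$, the slope of $D_a$ is at least $(1+\Gamma)/2$ within distance $1/(4\Gamma)$ of $u_a$, and the weight of the bin in the squared norm lies in $[\Gamma/d,(1+\Gamma)/d]$. For $a=0$, the slope is $1$ within distance $1/4$ of $u_0$, and the weight lies in $[1/d,5/(4d)]$.

If $\|\langle t-t^*,\cdot\rangle\|\le1/(4\sqrt{\Gamma d})$, every coordinate of $t$ is in the corresponding neighborhood. The excess risk of each bin is then at least $1/8$ of its contribution to $\|\langle t-t^*,\cdot\rangle\|^2$. The normalization of $P_{0,j}$ multiplies both quantities by the same factor, which is at least $1$. This proves the Bernstein condition.

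For $h=\langle t,\cdot\rangle$, we have $h(e_j)^2\le d\|h\|^2$ for all $j$. The points $e_j$ carry a fraction at least $(1-p)/(1-p+\Gamma)\ge1/(3\Gamma)$ of $\|h\|^2$. This proves Assumption 4.

*Step 3: an identity between four criteria.* Draw $X_1,\dots,X_N$ independently from the common law of Step 1, and let the estimator choose $\varrho_1,\dots,\varrho_N$. Write $X_i=Z_ie_{J_i}$ with $Z_i\in\{1,R\}$. We attach four labels to each input, independently over $i$.

- If $Z_i=R$, all four labels equal $R$.
- If $Z_i=1$, draw $Y_i^0\sim\pi_0$ and $Y_i^1\sim\pi_1$ independently, and let $(Y_i^2,Y_i^3)$ be these two values in uniformly random order.

The labels $Y^1$ give an i.i.d. sample from $P_1$. Each of $Y^2$ and $Y^3$ gives an i.i.d. sample from $P_2$. The criterion separates over the coordinates of $t$, and its $j$-th term with labels $Y^a$ is the convex function

$$\Phi_j^a(u)=\sum_{i:J_i=j}\varrho_i(Z_iu,Y_i^a).$$

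By construction,

$$\Phi_j^0+\Phi_j^1=\Phi_j^2+\Phi_j^3.\tag{7}$$

Let $\bar u=(u_1+u_2)/2$ and let $\partial^+$ denote the right derivative. Define

$$E_j^a=\{\partial^+\Phi_j^a(\bar u)\le0\}\quad(a=0,1),\qquad E_j^a=\{\partial^+\Phi_j^a(\bar u)\ge0\}\quad(a=2,3).$$

By (7), at least one of these four events occurs. The last two have the same probability, so

$$\mathbb P(E_j^0)+\mathbb P(E_j^1)+2\,\mathbb P(E_j^2)\ge1.\tag{8}$$

Suppose that $E_j^a$ holds and that $\Phi_j^a$ has a minimizer. By convexity, it has one in $[\bar u,\infty)$ if $a\in\{0,1\}$, and one in $(-\infty,\bar u]$ if $a=2$. This minimizer is at distance at least $\theta/4$ from $u_0$ when $a=0$, and at least $\theta/(8\Gamma)$ from $u_a$ when $a=1,2$.

*Step 4: the case where $\mathbb P(E_j^0)<1/4$ for all $j$.* By (8), there is $a\in\{1,2\}$ such that $V=\sum_j\mathbf 1_{E_j^a}$ has mean at least $d/4$. Since $V\le d$, we get $\mathbb P(V\ge d/8)\ge1/7$. Take $P=P_a$ and no outliers. When $V\ge d/8$,

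$$\mathrm{Err}\ge\frac d8\cdot\frac\Gamma d\cdot\frac{\theta^2}{64\Gamma^2}\ge\frac p{512}=c_0\frac{dK}{N}.$$

Items 2 and 3 follow because $\Gamma\le d$.

*Step 5: the case where $\mathbb P(E_j^0)\ge1/4$ for some $j$.* Take $P=P_{0,j}$. Using the labels $Y^0$ in bin $j$ and $Y^1$ elsewhere gives an i.i.d. sample from $\tilde P_j$. On $E_j^0$, the error relative to $P$ satisfies

$$\mathrm{Err}\ge\frac{\theta^2}{16d}\ge\frac{\Gamma K}{1600N}.$$

The number of spikes in bin $j$ has mean $K/100$. Let $E$ be the event that $E_j^0$ holds and that this number is at most $K$. By Markov's inequality, $E$ has probability at least $1/4-1/100>1/7$.

By (6), this sample can be generated from an i.i.d. sample from $P$ by writing the spike on an independent random set $\mathcal O$. On $E$, we have $|\mathcal O|\le K$. Conditioning on a suitable value of $\mathcal O$ gives item 2.

Finally, $dP/d\tilde P_j$ is at least $1/(4\Gamma)$ at the spike of bin $j$ and at least $1$ elsewhere. For an i.i.d. sample from $P$, the event $E$ thus has probability at least $(4\Gamma)^{-K}/7$. This is item 3. ∎

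For all the distributions $P$ above, $\nu(\langle t,\cdot\rangle)=\sqrt{3\Gamma/d}\,\|t\|_2$ satisfies Assumption 3 with $b^2=3\Gamma$. The term $b^2K/N$ in the squared error of Theorem 1 is therefore also unavoidable when $b^2\le3d$.

## 6 Conclusion

For Lipschitz and convex losses, robustness can be obtained by deleting inputs once, before any output is seen, provided that the $L_2$-metric is known or can be learned. When it cannot, minmax MOM keeps an advantage over all design-based convex M-estimators. For linear classes and $K\ge d$, this advantage is a factor of order $\min(d,1/\kappa)$ in the worst case.

The general rule (2) is not claimed to be efficiently computable. The efficient rule is only shown to reach the optimal rate when $N\gtrsim Qd(d+K)/\kappa$.

## A Proof of Theorems 1 and 2

Throughout, let

$$\Delta(S,\rho)=\sup\big\{(P-P_S)\mathcal L_f:\ f\in F,\ \|f-f^*\|\le\rho\big\}.$$

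### A.1 Deterministic argument

The first lemma is the homogeneity argument of [7].

**Lemma 1.** *If $\mathrm B(A,\rho)$ holds and $\Delta(S,\rho)\le\rho^2/(2A)$, then $\|\hat f_S-f^*\|\le\rho$ and $P\mathcal L_{\hat f_S}\le\rho^2/(2A)$.*

**Proof.** Let $f\in F$ satisfy $\|f-f^*\|=\alpha\rho$ with $\alpha>1$, and set $f_0=f^*+(f-f^*)/\alpha\in F$. Convexity of the loss gives $\mathcal L_f\ge\alpha\mathcal L_{f_0}$ pointwise. Moreover, $P_S\mathcal L_{f_0}\ge\rho^2/A-\Delta(S,\rho)>0$. Hence $P_S\mathcal L_f>0$, and $f$ is not a minimizer. This proves the first claim. The second follows from $P_S\mathcal L_{\hat f_S}\le0$. ∎

### A.2 Stochastic argument

We use three standard tools.

**Symmetrization and contraction** [13, Chapters 4 and 6]. Let the functions $\psi_{x,y}:\mathbb R\to\mathbb R$ be $\Lambda$-Lipschitz and vanish at $0$, and set $g_h(x,y)=\psi_{x,y}(h(x))$. Then

$$\mathbb E\sup_{h\in H_r}\frac1N\sum_i\big(g_h(X_i^\circ,Y_i^\circ)-Pg_h\big)\le2\Lambda\mathfrak R(r).\tag{9}$$

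The same bound holds for $-g_h$.

**Bousquet's inequality** [4]. Let $W$ be the supremum of the empirical means, over an i.i.d. sample of size $N$, of centered functions that are bounded by $a$ and have variance at most $v$. With probability at least $1-e^{-K}$,

$$W\le\mathbb EW+\sqrt{\frac{2K(v+2a\mathbb EW)}{N}}+\frac{aK}{3N}\le2\,\mathbb EW+\sqrt{\frac{2vK}N}+\frac{4aK}{3N}.\tag{10}$$

**Control by two points** [23, Theorem 3.1.1]. Let $\mathbb P$ be a product probability on $\mathcal X^N$ and let $\mathcal A\subset\mathcal X^N$. Then

$$\mathbb E\,2^{D}\le\mathbb P(\mathcal A)^{-2},\qquad\text{where } D(x)=\min_{y,z\in\mathcal A}\#\big\{i:x_i\notin\{y_i,z_i\}\big\}.\tag{11}$$

**Lemma 2.** *Let $g_h$ be as in (9), with $|\psi_{x,y}|\le B$. With probability at least $1-e^{-K}$,*

$$\sup_{h\in H_r}(P-P_N)g_h\le4\Lambda\mathfrak R(r)+\Lambda r\sqrt{2K/N}+5BK/N.$$

*The same statement holds for $P_N-P$.*

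**Proof.** Apply (9) and (10) to the i.i.d. sample, with $a=2B$ and $v=\Lambda^2r^2$. The outliers change each empirical mean by at most $2BK/N$. ∎

The next lemma shows that a subsample can be assessed from its size and its inputs alone. It rests on a clipping argument, as in the analysis of trimmed means [14, 19].

**Lemma 3.** *Fix $\rho,T>0$. With probability at least $1-e^{-K}$, for all $S\subset[N]$,*

$$\frac{\Delta(S,\rho)}L\le4\mathfrak R(\rho)+\frac{\rho^2}T+\frac{T(6K+|S^c|)}N+\sup_{h\in H_\rho}P_S(|h|-T)_+ .$$

**Proof.** Let $f\in F$ with $h=f-f^*\in H_\rho$, and let $g_h$ be $\mathcal L_f$ clipped to $[-LT,LT]$. Since $|\mathcal L_f|\le L|h|$, we have $|\mathcal L_f-g_h|\le L(|h|-T)_+$. Also $(|h|-T)_+\le h^2/(4T)$. Therefore

$$(P-P_S)\mathcal L_f\le\frac{L\rho^2}{4T}+(P-P_N)g_h+\frac{LT|S^c|}N+LP_S(|h|-T)_+.$$

Apply Lemma 2 with $\Lambda=L$ and $B=LT$, and use $\rho\sqrt{2K/N}\le\rho^2/(2T)+TK/N$. The event of Lemma 2 does not involve $S$. ∎

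The main step is that one set of deletions works for the whole class. The number of deleted points does not depend on the complexity of the class.

**Lemma 4.** *Assume that $M\mathfrak R(r)\le r^2$. With probability at least $1-2^{1-K}$, there is $G\subset[N]$ such that $|G^c|\le2K$ and*

$$P_G\phi_M(h)\le20\max(r^2,\|h\|^2)\qquad\text{for all }h\in H.$$

**Proof.** For $x\in\mathcal X^N$, let $U(x)=\sup_{h\in H_r}N^{-1}\sum_i\phi_M(h(x_i))$. The function $\phi_M$ is $2M$-Lipschitz and $\phi_M(u)\le u^2$. By (9),

$$\mathbb EU(X^\circ)\le r^2+4M\mathfrak R(r)\le5r^2.$$

Thus $\mathcal A=\{U\le10r^2\}$ has probability at least $1/2$. By (11), $\mathbb P(D(X^\circ)\ge K+1)\le2^{1-K}$.

When $D(X^\circ)\le K$, choose $y,z\in\mathcal A$ attaining the minimum in (11). Let $G$ be the set of indices $i\notin\mathcal O$ such that $X_i^\circ\in\{y_i,z_i\}$. Then $|G^c|\le2K$. As $\phi_M\ge0$, every $h\in H_r$ satisfies

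$$P_G\phi_M(h)\le U(y)+U(z)\le20r^2.$$

If $\|h\|>r$, apply this bound to $rh/\|h\|\in H_r$ and use $\phi_M(\lambda u)\le\lambda^2\phi_M(u)$ for $\lambda\ge1$. ∎

### A.3 End of the proof of Theorem 1

We only use the following consequence of Assumption 3. For all $h\in H$,

$$\|h\|>r\ \Rightarrow\ \nu(h)\ge\|h\|,\qquad\qquad\|h\|\le r/b\ \Rightarrow\ \nu(h)\le r.\tag{12}$$

By (3), $M\mathfrak R(r)\le r^2$ and $M^2K/N\le r^2$. Let $\lambda=\rho/r\ge1$ and $T=\lambda bM$. We work on the events of Lemmas 3 and 4, whose intersection has probability at least $1-3\cdot2^{-K}$.

Lemma 4 and the first part of (12) give

$$\mathrm{crit}(\hat S)\le\mathrm{crit}(G)\le2r^2+20r^2.$$

This proves the bound on $|\hat S^c|$. Together with the second part of (12), it also gives

$$M^2|\hat S^c|/N+P_{\hat S}\phi_M(h_0)\le42r^2\qquad\text{for all }h_0\in H_{r/b}.$$

If $h\in H_\rho$, then $h_0=h/(\lambda b)\in H_{r/b}$ and

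$$(|h|-T)_+=\lambda b\,(|h_0|-M)_+\le\frac{\lambda b}M\,\phi_M(h_0).$$

Hence $T|\hat S^c|/N+P_{\hat S}(|h|-T)_+\le42\lambda br^2/M$. Since $\mathfrak R(\rho)\le\lambda r^2/M$, Lemma 3 yields

$$\Delta(\hat S,\rho)\le\frac{L\lambda r^2}M\Big(4+\frac1b+6b+42b\Big)\le\frac{53\,bL}{\lambda M}\,\rho^2\le\frac{\rho^2}{2A}.$$

Lemma 1 concludes the proof. ∎

### A.4 Proof of Theorem 2

The previous proof only used (12), and it is valid for a random $\nu$. It suffices to show that $\hat\nu$ satisfies (12) with probability at least $1-2e^{-K}$.

Let $\eta=r\sqrt Q/M$, so that $\eta\le\kappa/48$. Apply both parts of Lemma 2 to $\psi(u)=\min(u^2/r^2,Q)$, for which $\Lambda=2\sqrt Q/r$ and $B=Q$. With probability at least $1-2e^{-K}$,

$$\sup_{h\in H_r}\big|(P_N-P)\min(h^2/r^2,Q)\big|\le8\eta+2\sqrt2\,\eta+5\eta^2\le12\eta\le\frac\kappa4.\tag{13}$$

Suppose that $\|h\|>r$. Apply (13) and Assumption 4 to $rh/\|h\|$. This gives $P_N\min(h^2/\|h\|^2,Q)\ge3\kappa/4$, and thus $\hat\nu(h)\ge\|h\|$.

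Suppose that $\|h\|\le r/b$. Then $P_N\min(h^2/r^2,Q)\le b^{-2}+\kappa/4=\kappa/2$, and thus $\hat\nu(h)\le r$. ∎

## B Proof of Theorem 3

Let $k=d+K$, $n=d+\Gamma K\ge k$ and $M=\sqrt{N/k}$. In this section, $h$ ranges over all linear functions. For this class, $\mathfrak R(r)\le r\sqrt{d/N}$, so Lemma 4 applies with $r=1$. With probability at least $1-2^{1-K}$, there is $G$ such that

$$|G^c|\le2K,\qquad\sum_{i\in G}\phi_M(h(X_i))\le20N\max(1,\|h\|^2)\quad\text{for all }h.\tag{14}$$

We work on this event. Define

$$\mathrm{Lev}(S)=\sup_{\|h\|\le1}\ \sum_{i\in S\setminus G}|h(X_i)|.$$

### B.1 Reduction

It is enough to prove that, for an absolute constant $C_1$,

$$|\tilde S^c|\le C_1n\qquad\text{and}\qquad\mathrm{Lev}(\tilde S)\le C_1\sqrt{Nn}.\tag{15}$$

Indeed, let $\tau=\sqrt{N/n}\le M$. Then $(|u|-\tau)_+\le\phi_M(u)/\tau$ for all $u$. Splitting $\tilde S$ into $\tilde S\cap G$ and $\tilde S\setminus G$, we deduce from (14) and (15) that

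$$P_{\tilde S}(|h|-\tau)_+\le(20+C_1)\sqrt{n/N}\qquad\text{whenever }\|h\|\le1.$$

Lemma 3 with $T=\rho\tau$ then gives, outside an event of probability $e^{-K}$,

$$\Delta(\tilde S,\rho)\le(31+2C_1)L\rho\sqrt{n/N}.$$

The theorem follows from Lemma 1 with $C=2(31+2C_1)$.

### B.2 A subsample with bounded Gram matrix

Statements like the next one are known in robust mean estimation [10, 20]. We derive it from (14) by minimax duality and Gaussian rounding, following [9, 10].

**Lemma 5.** *If (14) holds, there is $G'\subset G$ such that $|(G')^c|\le m$ and $\Sigma_{G'}\preceq160N\Sigma$.*

**Proof.** Let $\xi_i=\Sigma^{-1/2}X_i$. Take a positive semidefinite matrix $W$ of trace $1$, set $a_i=\xi_i^\top W\xi_i$, and let $g\sim\mathcal N(0,W)$. A standard Gaussian variable $\zeta$ satisfies $\mathbb E\min(\zeta^2,1)=1-\sqrt{2/(\pi e)}>1/2$. Hence

$$\mathbb E_g\min(\langle g,\xi_i\rangle^2,M^2)\ge\tfrac12\min(a_i,M^2).$$

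Since $\min(u^2,M^2)\le\phi_M(u)$, (14) gives

$$\sum_{i\in G}\min(a_i,M^2)\le40N\,\mathbb E\max(1,\|g\|_2^2)\le80N.$$

The left-hand side is the minimum over $w\in[0,1]^G$ of $\sum_{i\in G}\big(w_ia_i+(1-w_i)M^2\big)$. This expression is affine in $w$ and in $W$, and both range over compact convex sets. By the minimax theorem, some $w$ satisfies

$$\Big\|\sum_{i\in G}w_i\xi_i\xi_i^\top\Big\|_{\rm op}+M^2\sum_{i\in G}(1-w_i)\le80N.$$

Let $G'=\{i\in G:w_i\ge1/2\}$. Then $\Sigma_{G'}\preceq160N\Sigma$ and $|(G')^c|\le160k+2K\le m$. ∎

### B.3 The case $\Gamma=d$

*Suppose that the algorithm returns $S_1$.* We have $|S_1^c|\le9dK$. To bound $\mathrm{Lev}(S_1)$, we may assume that $S_1$ is not empty. At least $K$ of the $3K$ disjoint layers are contained in $G$. Fix $h$ with $\|h\|\le1$. By (14), one of these layers, say $B$, satisfies $\sum_{j\in B}\phi_M(h(X_j))\le20N/K$.

We use the spanner property and separate the values of $|h(X_j)|$ below and above $M$. For every $i\in S_1$, this gives

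$$|h(X_i)|\le\Big(\sum_{j\in B}h(X_j)^2\Big)^{1/2}\le\sqrt{\frac{20N}K}+\frac{20N}{KM}.$$

Summing over at most $2K$ indices, we get $\mathrm{Lev}(S_1)\le49\sqrt{Nk}$. Thus (15) holds.

*Suppose that the program is feasible, with value $\lambda$.* We first show that $\Sigma_{S_2}\preceq\Sigma_{G'}$. This is trivial if $S_2$ is empty. Otherwise, at least $m$ of the $2m$ layers are contained in $G'\setminus S_2$. Summing the spanner inequality over these layers gives $mX_iX_i^\top\preceq\Sigma_{G'\setminus S_2}$ for all $i\in S_2$. Since $|S_2\setminus G'|\le m$, we get $\Sigma_{S_2\setminus G'}\preceq\Sigma_{G'\setminus S_2}$. Adding $\Sigma_{S_2\cap G'}$ to both sides proves the claim.

By Lemma 5 and the constraints of the program, $\Sigma_{\tilde S}\preceq2\lambda\Sigma_{S_2}\preceq320\lambda N\Sigma$. The constraint on $\sum_i(1-w_i)$ and the Cauchy–Schwarz inequality now give

$$|\tilde S^c|\le2m,\qquad\mathrm{Lev}(\tilde S)\le\sqrt{640\,\lambda KN}.\tag{16}$$

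As $\lambda\le d$, (15) holds again.

### B.4 The case $\Gamma=1/\kappa<d$

If $d<320/\kappa$, then $d+dK\le320n$. The bounds of Section B.3 then give (15) with a larger absolute constant.

Assume now that $320/\kappa\le d$. The condition on $N$ gives

$$\sqrt Q/M=\sqrt{Qk/N}\le\sqrt{\kappa/(4000d)}\le\kappa/48.$$

We may therefore use the lower deviation in (13) with $r=1$. With probability at least $1-e^{-K}$,

$$\sum_{i=1}^N\min(h(X_i)^2,Q)\ge3\kappa N/4\qquad\text{whenever }\|h\|=1.$$

Moreover, $Q|S_2^c|\le6Qdm=972\,Qdk\le\kappa N/4$. Hence $\Sigma_{S_2}\succeq(\kappa N/2)\Sigma$.

By Lemma 5, the pair $w=\mathbf 1_{G'}$, $\lambda=320/\kappa$ is then feasible. The value of the program is thus at most $320\Gamma$, and (16) implies (15). The total failure probability is at most $2^{1-K}+2e^{-K}\le4\cdot2^{-K}$. ∎
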